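# An Interior-point Algorithm for Monotone Symmetric Cone Linear Complementarity Problems with $\mathcal O\big(\sqrt{r\log(r/\epsilon)}+\log(r/\epsilon)\big)$ Iterations under Quantitative Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract** For monotone linear complementarity problems over a symmetric cone of rank $r$, kernel-based methods need $\mathcal O(\sqrt r\,\ell\log r)$ iterations with large updates and $\mathcal O(\sqrt r\,\ell)$ with small updates, where $\ell=\log\frac r\epsilon$. We show that an adaptive full-step method, started near the central path, needs at most $1+16\ell+32\sqrt{\ell D}$ iterations, where $D\le r\ell/2$ is a scaling-invariant property of the path. If the start is $(e,e)$ and some solution has $\det(x^*+s^*)\ge\kappa^r$ with $0<\kappa<1$, the bound is $\mathcal O(\ell+\sqrt{r\ell\log(2/\kappa)})$. No nondegeneracy assumption or error-bound constant is involved. For fixed $\kappa$, and $\ell$ up to a small multiple of $r$, this order is optimal among methods whose straight steps stay within a constant factor of the central path. A similar upper bound holds in expectation for every monotone operator after a random perturbation of the constant term. The worst case over all instances remains $\mathcal O(\sqrt r\,\ell)$.

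**Keywords** Monotone linear complementarity problem · Interior-point algorithms · Adaptive updates · Euclidean Jordan algebra

**Mathematics Subject Classification** 90C51 · 90C33

## 1 Introduction

Let $\mathcal J$ be a Euclidean Jordan algebra of dimension $n$ and rank $r$, with identity $e$ and cone of squares $\mathcal K$. Let $q\in\mathcal J$, and let $M$ be a linear map with $\langle u,Mu\rangle\ge0$ for all $u\in\mathcal J$. The monotone symmetric cone linear complementarity problem asks for $x,s\in\mathcal K$ with
$$s=Mx+q,\qquad x\circ s=0.\tag{SCLCP}$$
Throughout, $\epsilon$ is the required accuracy and $\ell:=\log(r/\epsilon)\ge1$.

Faybusovich [6, 7] and Schmieta and Alizadeh [18] developed the Jordan-algebraic theory of interior-point methods (IPMs), which gives the iteration bound $\mathcal O(\sqrt r\,\ell)$. Peng et al. [16] brought large-update methods within a logarithmic factor of this bound by changing the barrier. Lesaja and Roos [12] analyzed kernel-based methods for SCLCP. Kheirfam [10] introduced a trigonometric-exponential kernel and obtained $\mathcal O(\sqrt r\,\ell\log r)$ iterations for large updates and $\mathcal O(\sqrt r\,\ell)$ for small updates. On the orthant, Ai and Zhang [1] reached $\mathcal O(\sqrt r\,\ell)$ with large updates. To our knowledge, this is still the best bound on the number of Newton steps for general SCLCP.

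More is known for special problems. For semidefinite optimization, Song and Zhang [19] replace $r$ by the number of constraints, up to logarithmic factors. For linear optimization (LO), Jiang et al. [8] need only $\mathcal O(\ell)$ long steps, each of which solves a nonlinear fixed-point equation. Also for LO, finite termination [23] and straight-line complexity [2, 3] give instance-dependent bounds free of $\epsilon$; these arguments use the polyhedral structure. Luo et al. [13] proved superlinear convergence for strictly complementary semidefinite problems. That result is asymptotic, and its constants depend on the instance.

In this paper we improve the product $\sqrt r\,\ell$ on an arbitrary symmetric cone. Our algorithm takes one full Newton step per iteration. From a well-centered and normalized start, it stops within
$$1+16\ell+32\sqrt{\ell D}\quad\text{iterations, where}\quad D\le\min\Big\{\frac{r\ell}2,\ \sum_{i=1}^r\log\frac{14}{\lambda_i(x^*+s^*)+2\sqrt{\epsilon/r}}\Big\}$$
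for every solution $(x^*,s^*)$. In order of magnitude, this is never worse than either bound of [10]. If the eigenvalues of $x^*+s^*$ have geometric mean bounded below by a positive constant, it is $\mathcal O(\sqrt{r\ell}+\ell)$. The gain over $\sqrt r\,\ell$ is then a factor of order $\min\{\sqrt\ell,\sqrt r\}$. We also prove a smoothed bound without any complementarity assumption, and a matching lower bound for methods that stay close to the central path.

Several ideas come from earlier work. Adaptive updates appear in Mizuno et al. [14] and Roos et al. [17]. Counting iterations by a curvature integral is due to Sonnevend, Stoer and Zhao [20, 24], and Kakihara et al. [9] carried it to symmetric cones. Nesterov and Nemirovski [15] bounded the length of a primal central path by combining the growth of a barrier with the Cauchy–Schwarz inequality. The link between straight parts of the path and a splitting of the variables is central in [2]. Our main new ingredient is Lemma 6: $\log\det(x+s)$ decreases along the central path, at a rate that controls the admissible update.

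Section 2 collects algebraic facts, Section 3 treats the central path, and Section 4 states the algorithm. Section 5 studies the function that determines the update, and Section 6 analyzes one iteration. The complexity bounds are proved in Section 7, and Section 8 concludes.

## 2 Euclidean Jordan Algebra

The facts below can be found in [5]. Every $x\in\mathcal J$ has a spectral decomposition $x=\sum_{i=1}^r\lambda_i(x)c_i$ with respect to a Jordan frame. The trace, the determinant and functions of $x$ are defined through it. We use $\langle x,s\rangle=\operatorname{tr}(x\circ s)$. The $1$-, $2$- and $\infty$-norms of the vector of eigenvalues are written $\|x\|_1$, $\|x\|$ and $\|x\|_\infty$, and $x\preceq y$ means $y-x\in\mathcal K$.

Let $L(x)y=x\circ y$ and $P(x)=2L(x)^2-L(x^2)$. The frame of $x$ splits $\mathcal J$ into orthogonal Peirce spaces $\mathcal J_{ij}$, $i\le j$. On $\mathcal J_{ij}$ the maps $L(x)$ and $P(x)$ act as $(\lambda_i+\lambda_j)/2$ and $\lambda_i\lambda_j$. In particular, $\|x\circ y\|\le\|x\|_\infty\|y\|$.

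For $u,y\in\operatorname{int}\mathcal K$, the map $P(u)$ is positive definite and takes $\mathcal K$ onto itself. Moreover,
$$P(u)^{\pm1/2}=P(u^{\pm1/2}),\qquad (P(u)y)^{-1}=P(u)^{-1}y^{-1},$$
$$P(P(u)y)=P(u)P(y)P(u),\qquad\det(P(u)y)=\det(u)^2\det y.$$
The gradient of $\log\det y$ is $y^{-1}$, and the derivative of $y^{-1}$ is $-P(y)^{-1}$. A product of such maps $P(u)$ that fixes $e$ is an orthogonal automorphism of $\mathcal J$ [5, Section III.5].

**Lemma 1** (Lemma 3.2 in [7], Proposition 21 in [18]) *For $x,s\in\operatorname{int}\mathcal K$ there is a unique $w\in\operatorname{int}\mathcal K$ with $x=P(w)s$, called the Nesterov–Todd (NT) point. For $u\in\operatorname{int}\mathcal K$, replacing $(x,s)$ by $(P(u)^{-1}x,P(u)s)$ leaves the eigenvalues of $P(x^{1/2})s$ unchanged.*

**Lemma 2** (cf. [18]) *If $x,s\in\operatorname{int}\mathcal K$ and $\rho>0$, then $\|P(x^{1/2})s-\rho e\|\le\|x\circ s-\rho e\|$.*

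*Proof* Both $P(x^{1/2})s$ and $x\circ s$ have trace $\langle x,s\rangle$. Their squared norms are $\langle s,P(x)s\rangle$ and $\langle s,L(x)^2s\rangle$, and $\lambda_i\lambda_j\le(\lambda_i+\lambda_j)^2/4$. □

**Lemma 3** (Lemma 1 in [11]) *If $f:\mathbb R\to\mathbb R$ is smooth, then $x\mapsto f(x)$ is continuously differentiable on $\mathcal J$. Its derivative acts on $\mathcal J_{ij}$ as $(f(\lambda_i)-f(\lambda_j))/(\lambda_i-\lambda_j)$, read as $f'(\lambda_i)$ when $\lambda_i=\lambda_j$.*

## 3 The Central Path

A pair $(x,s)\in\mathcal K\times\mathcal K$ with $s=Mx+q$ is called feasible, and strictly feasible if both elements are interior. By monotonicity, any two feasible pairs satisfy
$$\langle x,s'\rangle+\langle x',s\rangle\le\langle x,s\rangle+\langle x',s'\rangle.\tag1$$
Assume that a strictly feasible pair exists. Then for each $\mu>0$ exactly one strictly feasible pair, the $\mu$-center, satisfies $s(\mu)=\mu x(\mu)^{-1}$ [6]. It depends smoothly on $\mu$ and $q$, because $M+\mu P(x)^{-1}$ is invertible.

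For a strictly feasible pair with NT point $w$, put
$$v=\frac{P(w)^{-1/2}x}{\sqrt\mu}=\frac{P(w)^{1/2}s}{\sqrt\mu},\qquad\delta(x,s;\mu)=\|v^2-e\|=\Big\|\frac{P(x^{1/2})s}\mu-e\Big\|.$$
For any $w\in\operatorname{int}\mathcal K$, put
$$\overline M=P(w)^{1/2}MP(w)^{1/2},\qquad R=(I+\overline M)^{-1}.$$
Since $I-R=\overline MR$, we have $\langle Rb,(I-R)b\rangle\ge0$ for all $b$. Hence
$$\|Rb\|^2+\|(I-R)b\|^2\le\|b\|^2,\qquad\|(2R-I)b\|\le\|b\|.\tag2$$
The NT step of the logarithmic kernel toward the $(1-\theta)\mu$-center is given by
$$\begin{gathered}d_s=\overline Md_x,\qquad d_x+d_s=(1-\theta)v^{-1}-v,\\ \Delta x=\sqrt\mu\,P(w)^{1/2}d_x,\qquad\Delta s=\sqrt\mu\,P(w)^{-1/2}d_s.\end{gathered}\tag3$$

*Rescaling by* $u\in\operatorname{int}\mathcal K$ replaces $(x,s,w,M,q)$ by
$$\big(P(u)^{-1}x,\ P(u)s,\ P(u)^{-1}w,\ P(u)MP(u),\ P(u)q\big).$$
It preserves monotonicity, feasibility, centers, NT points and $\delta$. The choice $u=w^{1/2}$ sends $w$ to $e$.

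We assume that a strictly feasible starting pair is given with
$$\delta(x^0,s^0;1)\le\tfrac14,\qquad x^0\succeq\tfrac12e,\qquad s^0\succeq\tfrac12e.\tag4$$
The pair $(e,e)$ qualifies whenever it is feasible. Any pair with $\delta(x^0,s^0;\mu^0)\le\frac14$ can be brought into this form: divide $x^0,s^0,q$ by $\sqrt{\mu^0}$, and rescale so that the NT point is $e$. A start farther from the path must first be centered. That cost is independent of $\epsilon$ and is not included in our bounds.

## 4 Algorithm

For $w\in\operatorname{int}\mathcal K$ define
$$d=Re,\qquad p=d\circ(e-d),\qquad\chi(w)=\sqrt{1+4\|p\|}.\tag5$$
We call $\chi$ the update function. It equals $1$ exactly when $d$ is an idempotent.

**Algorithm** Adaptive IPM for SCLCP

> **Input:** accuracy $\epsilon$; a strictly feasible pair $(x^0,s^0)$ satisfying (4).
>
> Set $x:=x^0$, $s:=s^0$, $\mu:=1$.
>
> **while** $r\mu>\epsilon$ **do**
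> 1. Compute the NT point $w$ of $(x,s)$, and set $\theta:=1/(5\chi(w))$.
> 2. Obtain $(\Delta x,\Delta s)$ from (3).
> 3. Set $x:=x+\Delta x$, $s:=s+\Delta s$, $\mu:=(1-\theta)\mu$.
>
> **end**

An iteration solves two linear systems with the same matrix $I+\overline M$. The algorithm needs no information about the solution set. As in [10], arithmetic is exact.

## 5 Properties of the Update Function

Parametrize the central path by $\mu=\exp(-t)$, and let a dot denote differentiation in $t$. The NT point of the $\mu$-center is $w_c(t)=x(\mu)/\sqrt\mu$. Write $\chi_c(t)=\chi(w_c(t))$.

Differentiating $s=\mu x^{-1}$ gives $M\dot x=\dot s=-s-P(w_c)^{-1}\dot x$. With $d$ evaluated at $w_c$, it follows that
$$\dot x=-\sqrt\mu\,P(w_c)^{1/2}d,\qquad\dot s=-\sqrt\mu\,P(w_c)^{-1/2}(e-d),\qquad P(w_c)^{-1/2}\dot w_c=\tfrac12e-d.\tag6$$

### 5.1 Some Technical Results

From $(e-2d)^2=e-4p$ we obtain
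$$\|e-2d\|_\infty\le\chi,\qquad\max\{\|d\|_\infty,\|e-d\|_\infty\}\le\frac{1+\chi}2\le\chi.\tag7$$

**Lemma 4** *Rescaling changes neither $\chi$ nor the eigenvalues of $d$. For a smooth curve $w(t)$, it does not change $\|P(w)^{-1/2}\dot w\|$.*

*Proof* Let $w'=P(u)^{-1}w$ and $Q=P(w)^{-1/2}P(u)P(w')^{1/2}$. Then $Qe=e$, so $Q$ is an orthogonal automorphism. The rescaled problem has $\overline M'=Q^{-1}\overline MQ$. Therefore $d'=Q^{-1}d$ and $p'=Q^{-1}p$. Finally, $P(w)^{-1/2}\dot w=QP(w')^{-1/2}\dot w'$. □

**Lemma 5** *Along a smooth curve $w(t)$ in $\operatorname{int}\mathcal K$, the function $\chi$ is locally Lipschitz, and almost everywhere*
$$\Big|\frac{\mathrm d}{\mathrm dt}\log\chi(w)\Big|\le4\|P(w)^{-1/2}\dot w\|.\tag8$$
*Along the central path,*
$$\Big|\frac1{\chi_c(t)}-\frac1{\chi_c(t')}\Big|\le\frac{|t-t'|}2.\tag9$$

*Proof* The element $p$ is smooth in $t$, so $\chi$ is locally Lipschitz. Fix a time at which $\chi$ is differentiable. By Lemma 4 we may assume that $w=e$ at this time. Put $h=\dot w$. Since $\dot p=(e-2d)\circ\dot d$, (7) gives
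$$|\dot\chi|\le2\|\dot p\|/\chi\le2\|\dot d\|.\tag{10}$$
The derivative of $P(w)^{1/2}$ is $L(h)$, so that of $\overline M$ is $L(h)\overline M+\overline ML(h)$. Differentiating $(I+\overline M)d=e$ and using $\overline Md=e-d$, we get
$$\dot d=-R\big(h\circ(e-d)\big)-(I-R)(h\circ d).$$
By (2) and (7), $\|\dot d\|\le2\chi\|h\|$. With (10), this proves (8).

On the central path $h=\frac12e-d$. Hence
$$h\circ(e-d)=\tfrac12(e-d)-p,\qquad h\circ d=p-\tfrac12d.$$
Since $R(e-d)=(I-R)d$, the terms without $p$ cancel, and $\dot d=(2R-I)p$. Thus $\|\dot d\|\le\|p\|\le\chi^2/4$. By (10), $|\dot\chi|\le\chi^2/2$, and (9) follows. □

### 5.2 The Deficit of the Central Path

With $d$ evaluated at $w_c(t)$, define
$$\omega(t)=\frac r2-\Big\|\frac12e-d\Big\|_1,\qquad D=\int_0^\ell\omega(t)\,\mathrm dt.$$
By (6), $D$ is the amount by which the length of $w_c$ on $[0,\ell]$, measured in the local trace norm, falls short of $r\ell/2$. We call $D$ the *deficit*. By Lemma 4, it is invariant under rescaling.

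**Lemma 6** *For every $t$,*
$$\frac{(\chi_c(t)-1)^2}4\ \le\ \omega(t)\ \le\ -\frac{\mathrm d}{\mathrm dt}\log\det\big(x(\mu)+s(\mu)\big).$$

*Proof* Write $d=\sum\lambda_ic_i$ and $m_i=\min\{\lambda_i,1-\lambda_i\}$. The numbers $m_i$ may be negative. We have $\omega=\sum m_i$, and the eigenvalues of $p$ are $m_i(1-m_i)$. Monotonicity gives
$$\sum_im_i(1-m_i)=\langle d,e-d\rangle=\langle d,\overline Md\rangle\ge0,$$
so $\sum m_i^2\le\omega$. By (7), $0<1-m_i\le(1+\chi_c)/2$. Therefore
$$\frac{\chi_c^2-1}4=\|p\|\le\frac{1+\chi_c}2\sqrt\omega,$$
which is the first inequality.

For the second, note that $x(\mu)+s(\mu)=\sqrt\mu\,(w_c+w_c^{-1})$. Put $a=w_c\circ(w_c+w_c^{-1})^{-1}$. Then $0\preceq a\preceq e$, so $a_i:=\langle a,c_i\rangle\in[0,1]$. By (6),
$$\begin{aligned}-\frac{\mathrm d}{\mathrm dt}\log\det(x+s)&=\big\langle(w_c+w_c^{-1})^{-1},\ P(w_c)^{1/2}d+P(w_c)^{-1/2}(e-d)\big\rangle\\&=\langle a,d\rangle+\langle e-a,e-d\rangle\\&=\sum_i\big(a_i\lambda_i+(1-a_i)(1-\lambda_i)\big)\ \ge\ \sum_im_i.\end{aligned}$$
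□

**Lemma 7** *One has $0\le D\le r\ell/2$. Under (4), with $\mu=\epsilon/r$,*
$$D\le r\log\tfrac92-\log\det\big(x(\mu)+s(\mu)\big).\tag{11}$$
*Under (4), every feasible pair with $\langle\bar x,\bar s\rangle\le\epsilon$ also satisfies*
$$D\le\sum_{i=1}^r\log\frac{14}{\lambda_i(\bar x+\bar s)+2\sqrt{\epsilon/r}}.\tag{12}$$

*Proof* The first claim follows from $0\le\omega\le r/2$.

By (4), $\langle x^0,s^0\rangle\le5r/4$. Then (1) and (4) give $\frac12\operatorname{tr}(x(1)+s(1))\le9r/4$. The arithmetic–geometric mean inequality yields $\det(x(1)+s(1))\le(9/2)^r$. Integrating Lemma 6 now proves (11).

Let $z=x(\mu)+s(\mu)$ and $\bar z=\bar x+\bar s+2\sqrt\mu\,e$. The elements $x(\mu)$ and $s(\mu)$ share a Jordan frame, and comparing eigenvalues shows that
$$z^{-1}\preceq s(\mu)/\mu,\qquad z^{-1}\preceq x(\mu)/\mu,\qquad z^{-1}\preceq e/(2\sqrt\mu).$$
Hence, by (1),
$$\operatorname{tr}\big(P(z^{-1/2})\bar z\big)=\langle\bar z,z^{-1}\rangle\le\frac{\langle\bar x,s(\mu)\rangle+\langle\bar s,x(\mu)\rangle}\mu+r\le3r.$$
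The mean inequality gives $\det\bar z\le3^r\det z$. Substituting this in (11) proves (12). □

## 6 Analysis of the Algorithm

We first show that each step stays near the central path along its whole length.

**Lemma 8** *Let $(x,s)$ be strictly feasible with $\delta(x,s;\mu)\le\frac14$, and let $\theta=1/(5\chi(w))$. For every $\alpha\in[0,1]$, the pair $(x+\alpha\Delta x,s+\alpha\Delta s)$ is strictly feasible, and*
$$\delta\big(x+\alpha\Delta x,\ s+\alpha\Delta s;\ (1-\alpha\theta)\mu\big)\le\tfrac14.$$

*Proof* Write $(1-\theta)v^{-1}-v=-\theta e+b$, where $b=(1-\theta)(v^{-1}-e)+(e-v)$. Corresponding eigenvalues of the two summands of $b$ have the same sign. Since $\lambda_{\min}(v)^2\ge\frac34$,
$$\|b\|^2\le\|v^{-1}-v\|^2\le\tfrac43\|v^2-e\|^2\le\tfrac1{12}.$$
By (3), $d_x=-\theta d+Rb$ and $d_s=-\theta(e-d)+(I-R)b$. Using (2) and (7), we obtain
$$\|d_x\circ d_s\|\le\theta^2\|p\|+2\theta\chi\|b\|+\tfrac12\|b\|^2\le\frac1{100}+\frac2{5\sqrt{12}}+\frac1{24}<\frac15\le\frac{1-\theta}4.$$
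Moreover,
$$(v+\alpha d_x)\circ(v+\alpha d_s)-(1-\alpha\theta)e=(1-\alpha)(v^2-e)+\alpha^2d_x\circ d_s.$$
The right-hand side has norm at most $(1-\alpha\theta)/4$. In particular, the product on the left lies in $\operatorname{int}\mathcal K$.

If $y\circ c=0$ for a primitive idempotent $c$, then $\langle y\circ y',c\rangle=0$ for every $y'$. Thus neither factor of the product has a zero eigenvalue for any $\alpha\in[0,1]$. By continuity, both factors stay in $\operatorname{int}\mathcal K$. Since $\Delta s=M\Delta x$, strict feasibility follows. Lemmas 1 and 2 give the bound on $\delta$. □

The algorithm evaluates $\chi$ at the iterate, whereas Lemma 6 concerns the exact center. The next lemma compares the two.

**Lemma 9** *Let $(x,s)$ be strictly feasible, let $\mu=\exp(-t)$, and put $y=P(w)^{-1/2}w_c(t)$. Then*
$$\lambda_{\min}(v)\,\|\log y\|^2\le\|v-e\|^2.\tag{13}$$
*If $\delta(x,s;\mu)\le\frac14$, then $\|\log y\|\le\frac14$ and $\chi(w)\le3\chi_c(t)$.*

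*Proof* Rescale so that $w=e$. The given pair becomes $\sqrt\mu\,(v,v)$, and the center becomes $\sqrt\mu\,(y,y^{-1})$. By (1), $\langle v,y+y^{-1}\rangle\le\|v\|^2+r$. Hence
$$\|v-e\|^2\ge\langle v,y+y^{-1}-2e\rangle\ge\lambda_{\min}(v)\|\log y\|^2,$$
where we used $\lambda+\lambda^{-1}-2\ge\log^2\lambda$.

If $\delta\le\frac14$, then $\lambda_{\min}(v)\ge\sqrt3/2$ and $\|v-e\|\le\delta/(1+\lambda_{\min}(v))$. So (13) gives $\|\log y\|\le\frac14$. The curve $\alpha\mapsto y^\alpha$, $0\le\alpha\le1$, joins $e$ to $y$, and along it the norm in (8) equals $\|\log y\|$. Thus $\chi(e)\le\exp(1)\chi(y)$, and Lemma 4 completes the proof. □

**Lemma 10** *If an iteration changes $\mu$ from $\exp(-t)$ to $\exp(-t_+)$, then*
$$\int_t^{t_+}\chi_c\ge\frac1{16}.$$

*Proof* By (4) and Lemma 8, every iterate has $\delta\le\frac14$. Lemma 9 gives
$$t_+-t=-\log(1-\theta)\ge\theta\ge\frac1{15\chi_c(t)}.$$
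By (9), $\chi_c\ge\frac{30}{31}\chi_c(t)$ on the interval of length $1/(15\chi_c(t))$ starting at $t$. The integral is therefore at least $2/31$. □

## 7 Iteration Complexity

**Theorem 11** *For every monotone SCLCP and every strictly feasible start satisfying (4), the algorithm returns a strictly feasible pair with $\langle x,s\rangle\le\frac54\epsilon$. The number $N$ of iterations satisfies*
$$N\le1+16\,\ell+32\sqrt{\ell D}.$$
*In particular, $N\le1+(16+23\sqrt r)\,\ell$.*

*Proof* By Lemma 6 and the Cauchy–Schwarz inequality,
$$\int_0^\ell\chi_c\le\ell+2\int_0^\ell\sqrt\omega\le\ell+2\sqrt{\ell D}.$$
Each iteration after which the algorithm continues covers a subinterval of $[0,\ell]$, and these subintervals do not overlap. By Lemma 10, there are at most $16\int_0^\ell\chi_c$ such iterations. This proves the first bound, and $D\le r\ell/2$ gives the second. At termination, $\langle x,s\rangle=\mu\|v\|^2\le\frac54r\mu\le\frac54\epsilon$. □

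**Corollary 12** *Assume (4), and let $0<\kappa\le1$. Let $(\bar x,\bar s)$ be a solution, or any feasible pair with $\langle\bar x,\bar s\rangle\le\epsilon$. If the product of the $r-k$ largest eigenvalues of $\bar x+\bar s$ is at least $\kappa^{r}$, then*
$$N\le1+\big(16+23\sqrt k\big)\ell+32\sqrt{r\ell\log\frac{14}\kappa}.$$
*In particular, if some solution has $\det(x^*+s^*)\ge\kappa^r$ with $\kappa$ fixed, then*
$$N=\mathcal O\Big(\sqrt{r\log\frac r\epsilon}+\log\frac r\epsilon\Big).$$

*Proof* Bound the $k$ smallest denominators in (12) from below by $\sqrt{\epsilon/r}=\exp(-\ell/2)$. This gives $D\le r\log(14/\kappa)+k\ell/2$. Now apply Theorem 11. □

### 7.1 Randomly Perturbed Problems

A problem with a known center can be normalized so that $q=e-Me$. We now translate its affine feasible set at random and leave $M$ unchanged. For LO, Spielman and Teng [21] studied the effect of perturbations on strict complementarity. The integration by parts below follows the idea of Wegner's eigenvalue estimate [22].

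**Theorem 13** *Let $M$ be monotone and $0<\sigma\le\frac12$. Choose $g$ uniformly from the ball $\|g\|\le\sigma$ in $\mathcal J$, and put*
$$x^0=e+g,\qquad s^0=e-g,\qquad q=s^0-Mx^0.$$
*Then (4) holds, and*
$$\mathbb E\,N\le1+16\ell+32\sqrt{r\ell\log\frac{40\,n^{3/2}}\sigma}.$$

*Proof* We have $\delta(x^0,s^0;1)=\|g^2\|\le\frac14$ and $\|g\|_\infty\le\frac12$, so (4) holds.

Fix $\mu=\epsilon/r$, and regard the $\mu$-center $(x,s)$ as a smooth function of $g$. Let $(x',s')$ be its derivative in a direction $h$. Then $s'+h=M(x'-h)$ and $s'=-\mu P(x)^{-1}x'$. Hence $\langle x'-h,s'+h\rangle\ge0$ and $\langle x',s'\rangle\le0$. It follows that the Jacobian $U$ of $u:=x-s$ satisfies $\langle h,Uh\rangle\ge\|h\|^2$.

For $a>0$, let $f(\lambda)=\arctan(\lambda/a)$, and let $F$ be the derivative at $u$ of the induced map on $\mathcal J$. By Lemma 3, $F$ is self-adjoint and positive semidefinite. Writing $\operatorname{Tr}$ for the trace of a linear map, we obtain
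$$\operatorname{div}_gf(u)=\operatorname{Tr}(FU)\ge\operatorname{Tr}F\ge\sum_if'(\lambda_i(u))\ge0.$$

Put $\gamma=\lambda_{\min}(x+s)$. Since $x$ and $s$ share a frame, $\gamma\le a$ implies $|\lambda_i(u)|\le a$ for some $i$. In that case the divergence is at least $1/(2a)$.

On the other hand, $\|f(u)\|\le\frac\pi2\sqrt r$, and the ratio of surface area to volume of the ball is $n/\sigma$. The divergence theorem therefore gives
$$\Pr(\gamma\le a)\le Aa,\qquad A=\pi n\sqrt r/\sigma.$$
Integrating this tail bound yields $\mathbb E\log(1/\gamma)\le1+\log A$. By (11), $D\le r\log(9/(2\gamma))$, so $\mathbb ED\le r\log(40n^{3/2}/\sigma)$. Theorem 11 and Jensen's inequality complete the proof. □

### 7.2 A Matching Lower Bound

Let $\Gamma\ge1$. A *$\Gamma$-polygon with $T$ segments* is a continuous curve $(x,s,\nu)$ in $\mathcal J\times\mathcal J\times(0,\infty)$ with the following properties.

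- The parameter $\nu$ starts at $1$ and ends at or below $\epsilon/r$.
- The curve has $T$ pieces, on each of which $(x,s)$ moves monotonically along a line segment. Pauses are allowed.
- At every point, $\Gamma^{-1}x(\nu)\preceq x\preceq\Gamma x(\nu)$ and $\Gamma^{-1}s(\nu)\preceq s\preceq\Gamma s(\nu)$.

By Lemmas 8 and 9, our algorithm traces a $2$-polygon. By (13), a method with straight steps traces a $\Gamma$-polygon with constant $\Gamma$ whenever it keeps $\|v-e\|$ and $1/\lambda_{\min}(v)$ bounded by constants. Small-update kernel methods are of this type. Large-update methods need not be, and the next theorem makes no claim about them.

**Theorem 14** *For every integer $\Gamma\ge1$ there is $c>0$ with the following property. Let $\mathcal J$ be any Euclidean Jordan algebra of rank $r$, and suppose that $4\le\ell\le cB$ and $B\le r$. Then there is a monotone SCLCP on $\mathcal J$ with $x(1)=s(1)=e$ such that*

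1. *$D\le B$, and some solution satisfies $\det(x^*+s^*)\ge\exp(-B)$;*
2. *every $\Gamma$-polygon has at least $c\sqrt{\ell B}$ segments.*

*Proof* We construct a linear program. As in Deza et al. [4], repeated inequalities are used to steer its central path.

*One block.* For an integer $m\ge1$, put
$$\Lambda=1300\,\Gamma^2m,\qquad W=12m\Lambda,\qquad a_j=2+\frac{2j-1}{2m}\quad(1\le j\le m).$$
For $0<\zeta\le\frac19$, consider
$$\begin{aligned}\min\quad&W(y_1+8y_2)+\textstyle\sum_{j=1}^mu_j\\ \text{s.t.}\quad&y_1\ge0,\quad y_2\ge0\qquad\text{(each written $W$ times)},\\&\zeta\pm(y_1-y_2)\ge0,\\&u_j\pm\Lambda(y_1-a_jy_2)\ge0\qquad(1\le j\le m).\end{aligned}$$
This program has at most $3W$ inequalities. It is strictly feasible and has bounded level sets, so its logarithmic central path exists.

On this path put $\eta_i=y_i/\mu$ and $z_j=\Lambda(\eta_1-a_j\eta_2)$. Stationarity in $u_j$ gives
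$$u_j=\mu\Big(1+\sqrt{1+z_j^2}\Big).\tag{14}$$
Stationarity in $y_1$ and $y_2$ gives
$$\frac1{\eta_1}=1+\xi_1+\varphi,\qquad\frac1{\eta_2}=8-\xi_2-\varphi,\qquad\varphi=\frac{2(\eta_1-\eta_2)}{W\big((\zeta/\mu)^2-(\eta_1-\eta_2)^2\big)},$$
where
$$\xi_1=\frac\Lambda W\sum_j\frac{\mu z_j}{u_j},\qquad\xi_2=\frac\Lambda W\sum_j\frac{a_j\mu z_j}{u_j}.$$
By (14), $|\xi_1|,|\xi_2|\le\frac14$.

The number $\varphi$ has the sign of $\eta_1-\eta_2$. If $\varphi\le0$, the equations force $\eta_1>\eta_2$, a contradiction. Thus $\varphi>0$, and for all $\mu$,
$$\tfrac19<\eta_2<\eta_1<\tfrac43.\tag{15}$$
At $\mu=9\zeta$, feasibility gives $\eta_1-\eta_2<\frac19$, so $\eta_1/\eta_2<2$. At $\mu=\zeta/4$, (15) gives $\varphi<\frac14$, so $\eta_1/\eta_2>3$.

As $\mu$ decreases from $9\zeta$ to $\zeta/4$, let $\mu_j^+>\mu_j>\mu_j^-$ be the first values at which $\eta_1/\eta_2$ equals $a_j-\frac1{2m}$, $a_j$ and $a_j+\frac1{2m}$, respectively. The intervals $(\mu_j^-,\mu_j^+)$ are pairwise disjoint. By (14) and (15),
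$$u_j(\mu_j)=2\mu_j<18\zeta,\qquad u_j(\mu_j^\pm)>\frac\zeta4\cdot\frac\Lambda{18m}>18\Gamma^2\zeta.\tag{16}$$

*The instance.* Take $G=\lfloor\ell/4\rfloor$ independent blocks, with $\zeta=4\cdot36^{-i}$ for $i=1,\dots,G$. Their intervals $(\zeta/4,9\zeta)$ are disjoint and lie in $[\epsilon/r,1]$. Let $m$ be the largest integer with $7GW\le B$. If $c$ is small enough in terms of $\Gamma$, then $m\ge1$ and $Gm\ge c\sqrt{\ell B}$.

In each block, use $y_1$, $y_2$ and $u_j+\Lambda(y_1-a_jy_2)$ as nonnegative variables. The optimality conditions then form a complementarity problem with a skew-symmetric matrix and one complementary pair for each inequality. On the central path this pair consists of the slack $\beta(\mu)$ and the multiplier $\mu/\beta(\mu)$. After a diagonal rescaling it consists of
$$\beta(\mu)/\beta(1)\qquad\text{and}\qquad\mu\beta(1)/\beta(\mu),\tag{17}$$
so the $1$-center is $(e,e)$.

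There are at most $3GW\le r$ pairs. Add independent coordinates with $M=0$ and $q=1$ until there are $r$. Identify $\mathbb R^r$ with the span of a Jordan frame of $\mathcal J$, and extend $M$ by zero on the orthogonal complement. By uniqueness of centers, this extension changes neither the central path nor $D$.

*Proof of 1.* Let $\mu\le\epsilon/r$, so that $\mu\le\zeta/4$ in every block. We bound $x_i+s_i$ from below by one of the two numbers in (17).

- For the $2W$ sign constraints, (15) gives $x_i+s_i\ge\frac1{12}$.
- For the two constraints containing $\zeta$, we have $\beta(\mu)\ge2\zeta/3$ and $\beta(1)\le2\zeta$. Hence $x_i+s_i\ge\frac13$.
- For the other $2m$ constraints, (14) and $|z_j|\le4\Lambda$ give $1\le\beta(\nu)/\nu\le10\Lambda$ for all $\nu>0$. Hence $x_i+s_i\ge1/(10\Lambda)$.

For one block, therefore,
$$\sum_i\log\frac2{x_i+s_i}\le2W\log24+2\log6+2m\log(20\Lambda)\le7W.$$
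The deficit is additive over independent blocks. The added coordinates have $d_i=1$ and contribute nothing to it. Integrating Lemma 6 for each block gives $D\le7GW\le B$.

By (1), the central path is bounded as $\mu\to0$, and any limit point is a solution. The added coordinates have $x_i+s_i\ge1$. Thus such a limit point satisfies $\det(x^*+s^*)\ge\exp(-B)$.

*Proof of 2.* Each $u_j$ is the average of two slacks. It is therefore a linear functional of $(x,s)$ that is nonnegative on $\mathcal K\times\mathcal K$. On a $\Gamma$-polygon, its value is within a factor $\Gamma$ of its value at the $\nu$-center.

Consider the first times at which $\nu$ reaches $\mu_j^+$, $\mu_j$ and $\mu_j^-$. By (16), the functional is smaller at the middle time than at the other two. A linear functional is monotone on each piece, so a breakpoint lies strictly between the outer times. These $Gm$ open time intervals are disjoint. Hence $T>Gm\ge c\sqrt{\ell B}$. □

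For fixed $\kappa<1$, take $B=r\min\{1,\log(1/\kappa)\}$. Theorem 14 then shows that, for $4\le\ell\le cB$, the order $\sqrt{r\ell}$ in Corollary 12 cannot be reduced by any method that traces a $\Gamma$-polygon.

## 8 Conclusion

From a well-centered start, an adaptive full NT-step method solves every monotone SCLCP in $\mathcal O(\ell+\sqrt{\ell D})$ iterations. In the worst case this is the known order $\sqrt r\,\ell$. It drops to $\sqrt{r\ell}+\ell$ when, in the normalization (4), the eigenvalues of $x^*+s^*$ have geometric mean bounded below by a positive constant. In the range of Theorem 14, the bound is optimal among methods whose straight steps stay within a constant factor of the central path. We do not know whether a large-update kernel method with fixed $\theta$ satisfies the same bound.
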